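\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newcommand{\naf}{\mathop{\mathtt{not}}}
\newcommand{\DG}{\mathsf{DG}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\sups}{\mathsf{S}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A short proof of strong finiteness\\ for call-safe goals in FP2 programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FP2 is a class of normal logic programs with function symbols, due to Baselice and Bonatti, whose stable models may be infinite. Reasoning in FP2 rests on their strong finiteness theorem: if a program has a recursion pattern, and both the program and the goal are call-safe for it, then the acyclic derivations of the goal are finite in length and in number. The original proof decomposes derivations and nests inductions over four parameters. We give a short proof that needs neither the decomposition nor these inductions: an infinite derivation would contain an infinite chain of ancestors, and every such chain repeats a ground atom. From the same lemma on chains we derive, with full proofs, that credulous and skeptical reasoning with call-safe atomic queries over FP2 programs reduces to reasoning over a computable, finite ground program. As in the original setting, the language is finite.
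\end{abstract}

\noindent\emph{Keywords:} Answer set programming, Function symbols, Loop checking, Termination.

\section{Introduction}

Function symbols make reasoning under the stable model semantics undecidable, and several restrictions have been devised to recover decidability. They include finitary programs \cite{Bon04}, FDNC programs \cite{SE07}, and finitely-ground programs \cite{CCIL08}. The class FP2 of Baselice and Bonatti \cite{BB10} admits infinite predicates of any arity. A query is answered by unfolding it, with a loop check, into a ground program. The main theorem of \cite{BB10}, \emph{strong finiteness} (Theorem~5.9 there), says that the unfolding of a call-safe goal terminates. Its proof cuts derivations into embedded subderivations, and argues by induction on the height of predicates, the size of calls, a loop saturation index, and the number of subgoals.

In this paper we prove that theorem by looking at a single chain of calls. An infinite chain eventually stays in one component of the predicate dependency graph. Sizes cannot decrease forever, so this is a component in which calls are ground and bounded in size. Hence a call is repeated, and the loop check detects it. The whole proof consists of Lemma~\ref{lem:chain}, Lemma~\ref{lem:safe} and Theorem~\ref{thm:main}, and the only external result it uses is K\"onig's lemma. It also allows the arguments that are bound at call time to be more than those that are measured, which is the case needed for FP2.

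Sec.~\ref{sec:prelim} fixes the notation. Sec.~\ref{sec:rec} recalls recursion patterns and proves the lemma on chains, and Sec.~\ref{sec:der} proves strong finiteness. In Sec.~\ref{sec:fp2} we go on to the termination and correctness of query answering (Theorems~6.6 and~6.7 of \cite{BB10}), again without assuming any result of that paper. Sec.~\ref{sec:related} compares the proofs and credits the classical ideas that we use, and Sec.~\ref{sec:concl} concludes.

\section{Preliminaries and notation}
\label{sec:prelim}

Programs and goals are written in a fixed language with finitely many predicate and function symbols, including at least one constant. A \emph{program} $P$ is a finite set of rules $H\leftarrow L_1,\ldots,L_n$, where $H$ is an atom and each $L_i$ is an atom (a \emph{positive} literal) or has the form $\naf B$ for an atom $B$ (a \emph{negative} literal).

For a set $M$ of ground atoms, $P^M$ consists of the ground instances of rules of $P$ whose negative literals are true in $M$, with those literals erased. We write $\Gamma(M)$ for the least model of $P^M$. The operator $\Gamma$ reverses inclusions, and its fixpoints are the \emph{stable models} of $P$. A ground atom is a \emph{credulous} consequence of $P$ if it belongs to some stable model, and a \emph{skeptical} consequence if it belongs to all of them.

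The graph $\DG_a(P)$ has the ground atoms as vertices. It has a positive (resp.\ negative) edge from $A$ to $B$ when some ground instance of a rule has head $A$ and contains $B$ (resp.\ $\naf B$) in its body. Replacing atoms by their predicates gives the finite graph $\DG_p(P)$. A \emph{component} is a strongly connected component, and an \emph{odd-cycle} is a cycle whose number of negative edges is odd. \emph{Walks} may repeat vertices.

We use K\"onig's lemma in this form: if each vertex of a directed graph has finitely many successors, and infinitely many vertices are reachable from a finite set, then the graph has an infinite walk without repeated vertices.

\section{Norms, recursion patterns, and chains}
\label{sec:rec}

We first recall some notions from \cite{BB10}. The \emph{norm} $|\vec t\,|$ of a sequence of terms counts its occurrences of variables, constants and function symbols. Let $\sigma$ range over the assignments of ground terms to the variables of $\vec t$ and $\vec u$. Then $\vec t\prec\vec u$ means that $|\vec t\sigma|<|\vec u\sigma|$ for all $\sigma$, and $\vec t\precsim\vec u$ means that $|\vec t\sigma|\leq|\vec u\sigma|$ for all but finitely many $\sigma$.

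A \emph{selection index mapping} $\pi$ assigns to each predicate $p$ a set $\pi_p$ of argument positions, and $L[\pi]$ is the sequence of the arguments of the literal $L$ in those positions. The mapping is \emph{complete} for $p$ if $\pi_p$ contains all the positions of $p$. We write $\tau\supseteq\pi$ if $\tau_p\supseteq\pi_p$ for all $p$.

\begin{definition}
For a component $C$ of $\DG_p(P)$, a \emph{$C$-pair} $(H,L)$ consists of the head and a body literal of a rule of $P$, both with predicates in $C$. A selection index mapping $\pi$ is a \emph{recursion pattern} for $P$ if each component $C$ satisfies (D) or (N):
\begin{itemize}
\item[(D)] $L[\pi]\prec H[\pi]$ for all $C$-pairs $(H,L)$;
\item[(N)] for all $C$-pairs $(H,L)$, $L[\pi]\precsim H[\pi]$ and $\pi$ is complete for the predicates of $H$ and $L$; moreover, $C$ contains no odd-cycle.
\end{itemize}
\end{definition}

Given a recursion pattern $\pi$, call an infinite sequence of atoms $A_0,A_1,\ldots$ a \emph{chain} if, for all $i$, $A_i[\pi]$ is ground and $\DG_a(P)$ has an edge from some ground instance of $A_i$ to some ground instance of $A_{i+1}$. Consecutive edges need not use the same instance of $A_{i+1}$. Every infinite walk in $\DG_a(P)$ is a chain.

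\begin{lemma}[Chains]
\label{lem:chain}
From some point on, the atoms of a chain are ground, range over a finite set, and have their predicates in a single component, which satisfies \textup{(N)}.
\end{lemma}

\begin{proof}
The predicates of the chain form a walk in $\DG_p(P)$, and a walk never returns to a component that it has left. After dropping a prefix, we may thus assume that they all lie in one component $C$. The number $n_i=|A_i[\pi]|$ is the same for all instances of $A_i$. Condition (D) would give $n_0>n_1>\cdots$, so (N) holds. Then $\pi$ selects all the arguments of each $A_i$, and $A_i$ is ground.

By (N), the $C$-pairs have only finitely many ground instances $(H',L')$ with $|L'[\pi]|>|H'[\pi]|$. Let $c$ be an upper bound for $|L'[\pi]|$ over these instances. Then $n_{i+1}\leq\max(n_i,c)$, so $n_i\leq\max(n_0,c)$ for all $i$. Only finitely many ground atoms obey this bound.
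\end{proof}

\section{Acyclic derivations and strong finiteness}
\label{sec:der}

\subsection{Annotated derivations}

An \emph{a-goal} is a finite sequence of annotated literals $L\alpha$, where the \emph{annotation} $\alpha$ is a sequence of atoms; $\varepsilon$ is the empty annotation. The a-goal is \emph{cyclic} if one of its positive literals occurs in its own annotation. Its \emph{selected atom} is its leftmost positive literal.

Let $G=G',A\alpha,G''$ have selected atom $A$, and let $R=H\leftarrow L_1,\ldots,L_n$ be a rule such that $A$ and $H$ have a most general unifier (mgu) $\theta$. The \emph{resolvent} of $G$ and $R$ is
\[
\big(G',\,L_1(A\cdot\alpha),\ldots,L_n(A\cdot\alpha),\,G''\big)\theta .
\]
Thus the annotation of a literal records the current instances of its ancestors.

An \emph{a-derivation} of $G_0$ from $P$ is a finite or infinite sequence $G_0,G_1,\ldots$ in which each $G_{i+1}$ is the resolvent of $G_i$ and a fresh variant of a rule of $P$. It is \emph{acyclic} if none of its goals is cyclic, except possibly the last one. It is \emph{successful} if it ends in a goal without positive literals. As usual, derivations are counted up to the names of variables: we fix one variant and one mgu for each rule applicable at each step.

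The statement in \cite{BB10} concerns \emph{embedded} a-derivations of degree $k$, namely those that work only on the first $k$ positive literals of $G_0$ and their descendants, for as long as possible. All we need to know about them is that they are a-derivations of $G_0$.

\subsection{Finiteness of call-safe, acyclic a-derivations}

\begin{definition}[Call-safeness \cite{BB10}]
Let $\tau$ be a selection index mapping. A positive literal $L$ \emph{requires} the variables of $L[\tau]$, and a negative literal requires all of its variables. An a-goal is \emph{call-safe} w.r.t.\ $\tau$ if each variable required by one of its literals occurs in an earlier positive literal. A rule with head $H$ is call-safe if each of its variables outside $H[\tau]$ occurs in the body and, whenever a body literal requires it, occurs in an earlier positive body literal. A program is call-safe if its rules are.
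\end{definition}

It follows that the selected atom $A$ of a call-safe a-goal has $A[\tau]$ ground, and that in a call-safe rule each variable outside $H[\tau]$ occurs in a positive body literal.

\begin{lemma}
\label{lem:safe}
If an a-goal $G$ and a rule $R$ are call-safe w.r.t.\ $\tau$, then so is their resolvent.
\end{lemma}

\begin{proof}
Let $A$ be the selected atom, $H$ the head of $R$, and $\theta$ their mgu. A variable required by a literal $L\theta$ occurs in $X\theta$ for some $X$ required by $L$, so $G\theta$ is call-safe. Since $A[\tau]$ is ground, $\theta$ grounds the variables of $H[\tau]$, and the variables of $R\theta$ all come from the other variables of $R$. Hence the body of $R\theta$ is call-safe as a goal, and its positive literals contain every variable of $H\theta=A\theta$. Putting this body in place of $A\theta$ in $G\theta$ therefore preserves call-safeness.
\end{proof}

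We can now prove the main theorem. The statement of \cite[Theorem~5.9]{BB10} is its last sentence, in the case $\tau=\pi$.

\begin{theorem}[Strong finiteness]
\label{thm:main}
Let $\pi$ be a recursion pattern for $P$, and let $P$ and the a-goal $G_0$ be call-safe w.r.t.\ some $\tau\supseteq\pi$. Then the acyclic a-derivations of $G_0$ from $P$ are finite in length and in number. In particular, so are its acyclic embedded a-derivations of any degree $k$.
\end{theorem}

\begin{proof}
The finite acyclic a-derivations of $G_0$ form a tree under the prefix order, where each node has at most one child per rule. By K\"onig's lemma, it suffices to show that every infinite a-derivation of $G_0$ contains a cyclic goal.

In such a derivation, call one step a \emph{child} of another if it resolves a literal occurrence introduced by the other. The steps form an infinite forest. It has at most one root per literal of $G_0$, and each step has at most one child per body literal of its rule. So the forest has an infinite branch. Let $A_0,A_1,\ldots$ be the atoms selected along this branch, each taken as it stands when it is selected.

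By Lemma~\ref{lem:safe}, $A_i[\tau]$ is ground, and hence so is $A_i[\pi]$. Take the rule that resolves $A_i$, and apply to it the mgu's computed from that step until $A_{i+1}$ is selected. Its head becomes an instance of $A_i$, and one of its body literals becomes $A_{i+1}$. Thus $A_0,A_1,\ldots$ is a chain, and by Lemma~\ref{lem:chain} there are $i<j$ such that $A_i$ and $A_j$ are the same ground atom. No substitution changes $A_i$, so it occurs in the annotation of its descendant $A_j$. The goal in which $A_j$ is selected is therefore cyclic.
\end{proof}

\begin{example}
The freedom to take $\tau\neq\pi$ is already useful for list reversal:
\[
\mathit{rev}([\,],Z,Z). \qquad\quad
\mathit{rev}([X|X_s],Y,Z)\leftarrow \mathit{rev}(X_s,[X|Y],Z).
\]
Theorem~\ref{thm:main} applies to the goal $\mathit{rev}([a,b],[\,],Z)\varepsilon$ with $\pi_{\mathit{rev}}=\{1\}$ and $\tau_{\mathit{rev}}=\{1,2\}$. Neither mapping would do alone: the first rule is not call-safe w.r.t.\ $\pi$, and $\tau$ is not a recursion pattern.
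\end{example}

\section{Inference in FP2}
\label{sec:fp2}

A program is in \emph{FP2} if it has a \emph{call pattern}, that is, a mapping $\tau$ that contains a recursion pattern and makes the program call-safe after a suitable reordering of rule bodies. Reordering affects neither stable models nor recursion patterns. In this section $P$ is an FP2 program with call pattern $\tau$, and its bodies are already in call-safe order.

\subsection{Acyclic supports}

Let $Q$ be an atom with $Q[\tau]$ ground. Each successful acyclic a-derivation of $Q\varepsilon$ from $P$ yields a rule $Q\theta\leftarrow s$, where $\theta$ is the composition of its mgu's and the \emph{support} $s$ is the set of the (negative) literals in its last goal. Let $\R(Q)$ be the set of these rules.

\begin{lemma}
\label{lem:supp}
If $Q[\tau]$ is ground, then $\R(Q)$ is finite, computable, and ground. Moreover:
\begin{enumerate}
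\item if $A\leftarrow s$ is in $\R(Q)$ and $\naf B\in s$, then $\DG_a(P)$ has a walk from $A$ to $B$ with exactly one negative edge;
\item for all sets $M$ of ground atoms and all ground instances $A$ of $Q$, $A\in\Gamma(M)$ iff $\R(Q)$ contains a rule $A\leftarrow s$ with $s$ true in $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:main}, an exhaustive search computes $\R(Q)$ in finitely many steps. Consider a derivation that yields $Q\theta\leftarrow s$, and perform the same steps on the call-safe goal $Q\varepsilon,(\naf Q)\varepsilon$. The last goal then consists of $s$ and $\naf Q\theta$. It is call-safe by Lemma~\ref{lem:safe} and has no positive literals, so $s$ and $Q\theta$ are ground.

Now apply to the rule of each step the mgu's of that step and of all later ones, and replace the remaining variables with a constant. The child relation arranges the resulting ground rules in a finite tree. The root has head $Q\theta$, the positive body literals of each rule are the heads of its children, and the negative literals in the tree are those of $s$. This gives point 1 and the ``if'' part of point 2.

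Conversely, let $A\in\Gamma(M)$. The \emph{stage} of an atom of $\Gamma(M)$ is the number of bottom-up iterations of $P^M$ needed to derive it. Call a ground a-goal \emph{good} if its negative literals are true in $M$ and, for each positive $B\alpha$ in it, the sequence $B\cdot\alpha$ consists of atoms of $\Gamma(M)$ with strictly increasing stages. An a-goal with a good instance is not cyclic.

We build an a-derivation $G_0=Q\varepsilon,G_1,\ldots$ with mgu's $\theta_1,\theta_2,\ldots$, and substitutions $\gamma_i$ such that $G_i\gamma_i$ is good and $Q\theta_1\cdots\theta_i\gamma_i=A$. Start with any $\gamma_0$ such that $Q\gamma_0=A$. If $G_i$ has a selected atom $B$, then $B\gamma_i$ is the head of a ground instance of a rule $R$ in which the negative literals are true in $M$ and the positive ones have smaller stages than $B\gamma_i$. Taking $R$ fresh, we may define $\gamma_i$ on its variables so that this instance is $R\gamma_i$. Then $\gamma_i$ unifies $B$ with the head of $R$, so $\gamma_i=\theta_{i+1}\gamma_{i+1}$ for their mgu $\theta_{i+1}$ and some $\gamma_{i+1}$. The resolvent $G_{i+1}$ and $\gamma_{i+1}$ have the required properties.

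This derivation is acyclic, so by Theorem~\ref{thm:main} it reaches a goal without positive literals. The rule that it yields is ground. Hence its head is $A$ and its body is true in $M$.
\end{proof}

For ground atoms $A$ and $B$, write $A\Rightarrow B$ if $\naf B$ occurs in $\R(A)$. By Lemma~\ref{lem:supp}, $A$ has finitely many $\Rightarrow$-successors, and their truth values in $M$ determine whether $A\in\Gamma(M)$.

\begin{lemma}
\label{lem:graph}
Each ground atom reaches finitely many atoms via $\Rightarrow$, and every closed $\Rightarrow$-walk has even length.
\end{lemma}

\begin{proof}
If an atom reached infinitely many others, K\"onig's lemma would give an infinite $\Rightarrow$-walk without repetitions. By Lemma~\ref{lem:supp}(1), this would expand to a walk in $\DG_a(P)$ with infinitely many distinct atoms, against Lemma~\ref{lem:chain}.

Likewise, a closed $\Rightarrow$-walk of odd length would expand to a closed walk in $\DG_a(P)$ with an odd number of negative edges. Repeated forever, this is a chain, so its predicates lie in a component satisfying (N). But its image in $\DG_p(P)$ splits into cycles, one of which is an odd-cycle, contradicting (N).
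\end{proof}

\subsection{Stable models and the support subprogram}

Call a set $W$ of ground atoms \emph{closed} if $\Gamma(M)\cap W=\Gamma(M\cap W)\cap W$ for all $M$. A \emph{solution on $W$} is a set $X$ such that $X=\Gamma(X)\cap W$.

\begin{lemma}
\label{lem:ext}
The solutions on a closed set $W$ are exactly the sets $M\cap W$, where $M$ is a stable model of $P$.
\end{lemma}

\begin{proof}
If $M$ is stable, then $M\cap W=\Gamma(M)\cap W=\Gamma(M\cap W)\cap W$.

Conversely, let $X$ be a solution on $W$, and consider a ground atom $A\notin W$. Let $D$ be the finite set of the atoms outside $W$ that are reachable from $A$ via $\Rightarrow$, including $A$. In the graph induced by $\Rightarrow$ on $D$, choose a component $K$ with no edge to $D\setminus K$. All successors of atoms of $K$ lie in $W\cup K$, so $W\cup K$ is closed. Since $K$ is strongly connected and its closed walks have even length, the parity of the distance from a fixed vertex splits it into two sets $K_0$ and $K_1$, neither of which contains an edge.

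For $Y\subseteq K$ and $i=0,1$, let $F_i(Y)=\Gamma(X\cup Y)\cap K_i$. The map $F_i$ reverses inclusions and depends only on $Y\cap K_{1-i}$. So $F_0\circ F_1$ is monotone on the subsets of the finite set $K_0$, and has a fixpoint $Y_0$. Let $Y_1=F_1(Y_0)$. Then $F_i(Y_0\cup Y_1)=Y_i$ for $i=0,1$, and as $W$ is closed, $X\cup Y_0\cup Y_1$ is a solution on $W\cup K$.

Each such step shrinks $D$, so finitely many of them bring $A$ into the closed set. Treating all ground atoms in turn, we get closed sets $W=W_0\subseteq W_1\subseteq\cdots$ that cover all ground atoms, and solutions $X_n$ on $W_n$ with $X_0=X$ and $X_{n+1}\cap W_n=X_n$. Their union $M=\bigcup_n X_n$ satisfies
\[
\Gamma(M)\cap W_n=\Gamma(X_n)\cap W_n=X_n=M\cap W_n
\]
for all $n$. Hence $M$ is stable and $M\cap W=X$.
\end{proof}

The \emph{support subprogram} $\sups(P,Q)$ is the least set of rules that includes $\R(Q)$, and includes $\R(B)$ whenever $\naf B$ occurs in it. The algorithm \textsc{supportSubProgram} of \cite{BB10} builds this set with a worklist, processing each rule once.

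\begin{theorem}
\label{thm:inference}
Let $P$ be an FP2 program with call pattern $\tau$ and bodies in call-safe order, and let $Q$ be an atom with $Q[\tau]$ ground. Then the construction of $\sups(P,Q)$ terminates with a finite ground program. A ground instance of $Q$ is a credulous (resp.\ skeptical) consequence of $P$ iff it is a credulous (resp.\ skeptical) consequence of $\sups(P,Q)$. In particular, both questions are decidable.
\end{theorem}

\begin{proof}
The program $S=\sups(P,Q)$ is the union of $\R(Q)$ and of the sets $\R(B)$, where $B$ is reachable in zero or more $\Rightarrow$-steps from an atom negated in $\R(Q)$. So the first claim follows from Lemmas~\ref{lem:supp} and~\ref{lem:graph}.

Let $U$ consist of the atoms of $S$ and the ground instances of $Q$. Each $A\in U$ is an instance of $Q$ or satisfies $\R(A)\subseteq S$. By Lemma~\ref{lem:supp}(2), for all $M$,
\[
\Gamma(M)\cap U=\{A \mid (A\leftarrow s)\in S \text{ for some $s$ true in } M\}.
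\]
The right-hand side is the least model of $S^M$, and it depends only on $M\cap U$. So $U$ is closed, and the solutions on $U$ are the stable models of $S$. By Lemma~\ref{lem:ext}, these are exactly the restrictions to $U$ of the stable models of $P$. As $U$ contains the ground instances of $Q$, the theorem follows.
\end{proof}

\section{Related work}
\label{sec:related}

\emph{The original proof.} The class FP2, annotated derivations, and Theorems~\ref{thm:main} (for $\tau=\pi$) and~\ref{thm:inference} are due to Baselice and Bonatti \cite{BB10}. Theirs is the only earlier proof of strong finiteness that we know of. Lemma~\ref{lem:safe} is their Lemma~5.6, with essentially the same argument. Lemma~\ref{lem:chain} extends to nonground atoms their Lemma~4.3 on the paths of $\DG_a(P)$, which is stated there without proof. Beyond this, the proofs differ as follows.
\begin{itemize}
\item They decompose and join embedded derivations (Lemmas~5.2 and~5.3 of \cite{BB10}). We never split a derivation, and its degree plays no role.
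\item Inside an induction on height, they distinguish homogeneous from non-homogeneous goals, and then two kinds of component. Each kind has its own induction, with a further induction on the degree inside it. Here the first paragraph of the proof of Lemma~\ref{lem:chain} disposes of heights and of decreasing components at once.
\item They define a loop saturation index by means of a separate finiteness result (Lemma~5.8 of \cite{BB10}), and track it through resolution. We use only that an infinite sequence in a finite set has a repetition.
\item Their correctness result for inference appeals to relevant subprograms \cite{Bon04} and to the proof theory of \cite{MR08}. Sec.~\ref{sec:fp2} needs neither.
\end{itemize}

\emph{Termination analysis.} Passing from an infinite derivation to an infinite sequence of ancestors is a classical idea. It appears, for instance, in Shen et al.\ \cite[Lemma~3.8]{SYYSY03}, who combine it with Higman's lemma, and it underlies the directed subsequences and call graphs used in \cite{VDS01}. The latter paper also uses level mappings with finitely many atoms per level to prove termination under tabling. Loop checks are studied in general in \cite{BAK91}. Call-safeness is a form of well-modedness \cite{DM85}, whose persistence under resolution is well known \cite{AP94}. The device of appending a literal to show that answers are ground also comes from the literature on modes; see \cite{AM94}. The modular termination theorems for well-moded programs \cite{EBC99,BCER02} ask for a strict decrease on recursive calls, so they do not cover the cyclic components allowed by (N).

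\emph{Stable models.} Lemma~\ref{lem:supp}(2) is a top-down form of the reduction of a program to rules with negative bodies \cite{DK89,MR08}. Closed sets play the role of splitting sets \cite{LT94}. The proof of Lemma~\ref{lem:ext} adapts the usual proof of Richardson's theorem on kernels in graphs without odd cycles \cite{Ric53}; see \cite{Fag94,DT96} for the corresponding results on logic programs.

\section{Summary and conclusions}
\label{sec:concl}

Strong finiteness follows from two facts: call-safeness keeps the measured arguments of selected atoms ground, and a recursion pattern forces every chain of such atoms to repeat a ground atom. The absence of odd-cycles is not used in that proof. It is needed only to extend the stable models of the support subprogram to the whole program.

Norms enter our proofs only through Lemma~\ref{lem:chain}, so any other comparison of terms that yields this lemma can replace them. Our argument gives no explicit bound on the length of derivations, and we have not addressed the complexity of inference in FP2.

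\end{document}
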